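\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Monotone Two-Level Apportionment:\\ General Quotas and the Optimal Error for Two Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
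\maketitle

\begin{abstract}
In an election with parity constraints, the seats are divided among parties by a divisor method and must also be balanced between types of candidates. Mathieu and Verdugo proved that a mechanism based on biproportionality is exact, scale invariant and monotone. They assume two types, long candidate lists and a positive first signpost. We strengthen their theorem in two ways.

First, we remove the three assumptions. The same properties hold for any number of types, any nested lower and upper quotas, any rounding rule, and any lists from which the quotas can be met.

Second, we prove an optimality result. Call a deterministic mechanism \emph{two-level} if, once the seats of the parties are known, only the vote shares within each party matter. With $n\ge 2$ parties and parity among two or more types, we show that the worst-case distance to the fair share, over all house sizes, is at least $(n-1)/2$ seats for every monotone two-level mechanism. For two types, long lists and positive votes, the biproportional mechanism with Webster rounding attains this bound exactly. In that setting it is worst-case optimal among monotone two-level mechanisms in every $\ell_q$ norm.
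\end{abstract}

\section{Introduction}

How proportional can a parliament with gender parity be, if no candidate may be harmed by receiving more votes? The difficulty is that a vote counts more than once. It helps to decide how many seats a party gets, and it also helps to decide how those seats are split between women and men. A seat that moves from one party to another can therefore change who is elected in many parties.

Mathieu and Verdugo~\cite{MV} studied a mechanism that assigns seats to parties by a divisor method and then splits them between two types by the biproportional method of Balinski and Demange~\cite{BD1,BD2}. Their main theorem~\cite[Theorem~3]{MV} says that this mechanism is \emph{satisfactory}: it is valid, exact, scale invariant and monotone. They also showed that its outcome can be far from the ideal fractional solution, the \emph{fair share}. In this work we extend their theorem, and we determine for two types how much of that distance is unavoidable in a monotone mechanism with two levels.

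\subsection{A Mechanism for General Quotas and Arbitrary Lists}

The theorem of~\cite{MV} needs three assumptions. There are two types, every party has at least $\lceil h/2\rceil$ candidates of each type in a house of size $h$, and the rounding rule has a positive first signpost. Theorem~\ref{thm:general} needs none of them. It allows any number of types, lower and upper quotas on nested groups of types, and groups of candidates without votes. The only requirement is that some set of $h$ candidates meets the quotas.

With short lists, the quotas may rule out the divisor apportionment. Our mechanism respects the divisor apportionment whenever possible, and it remains monotone when this is not possible. It returns a single outcome, so ties are no exception to monotonicity. The analysis, in Section~\ref{sec:mechanism}, treats all stages of the mechanism as one flow problem.

\subsection{The Least Distance to the Fair Share}

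The negative results of~\cite[Theorem~6 and Corollary~1]{MV} concern biproportional methods and the axioms that characterize them. They leave room for a monotone mechanism whose second stage is much more accurate. Indeed, the fair share can always be rounded with an error below one seat in each entry~\cite{CE}.

Our main result, Theorem~\ref{thm:optimal}, shows that no such second stage exists. We call a mechanism \emph{two-level} if the vote totals of the parties affect the outcome only through the seats they win. The second stage is otherwise arbitrary. It need not be consistent or anonymous, or even elect the most voted candidates. For $n\ge2$ parties and parity among two or more types, every monotone two-level mechanism has a worst-case error of at least $(n-1)/2$ seats, where the worst case ranges over all house sizes. For two types, long lists and positive votes, the biproportional mechanism with Webster rounding has worst-case error exactly $(n-1)/2$.

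In the instances behind the lower bound, $n-1$ parties have fair shares that grow at very different speeds. Monotonicity prevents a slow party from following the rounding errors of a fast one. It also nearly prevents a fast party from adapting to the speed of a slow one. The errors therefore add up, and the last party has to absorb their sum. The proof is in Section~\ref{sec:fair}. Section~\ref{sec:consequences} gives consequences for other norms and for staying within the fair share.

\subsection{Literature Overview}

Divisor methods are treated in~\cite{BY,Puk}. The interaction between two levels of proportionality was raised by Demange~\cite{Dem}, and~\cite{MV} is the work closest to ours. We cite it by the numbering of its arXiv version. Later work extends biproportionality to more dimensions and to bounds on the entries~\cite{CCV,CCDV,CMV}. The existence theorems there take the marginals as input. Nested quotas also appear in committee elections~\cite{BFILS}.

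In one dimension, quota is incompatible with population monotonicity~\cite{BY,GPP,Var}; see also~\cite{CCSTV}. That axiom compares the growth of two parties. The axiom used here only lets one candidate gain votes, and its one-dimensional form is compatible with quota, as the largest remainder method shows.

We use several known ideas. The logarithmic cost of a seat comes from Rote and Zachariasen~\cite{RZ} and Gaffke and Pukelsheim~\cite{GP}. Lemma~\ref{lem:flow} is the cycle argument for complementary arcs of Gale and Politof~\cite{GaP} and Granot and Veinott~\cite{GV}, applied to lexicographic costs. The upper bound in Theorem~\ref{thm:optimal} uses the usual exchange inequality, as does~\cite[Theorem~5]{MV}. In the lower bound, adding oscillations over nested scales is in the spirit of Schmidt~\cite{Sch}, and Claim~\ref{claim:energy} is a variant of the standard energy increment argument (see~\cite{Tao}).

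\section{Preliminaries}

An election has $n$ parties, $m\ge2$ types, a house size $h\ge1$ and a finite set $\calC$ of candidates. Each candidate $c$ has a party, a type and $v(c)\ge0$ votes. Let $\calC_i$ be the candidates of party $i$, and let the \emph{cell} $\calC_i^t$ be those among them of type $t$. The vote totals of cells, parties and types are
\[
P_{it}=\sum_{c\in\calC_i^t}v(c),\qquad Q_i=\sum_{t\in[m]}P_{it},\qquad T_t=\sum_{i\in[n]}P_{it}.
\]
Candidates are ranked by votes, with ties broken by a fixed order. We write $\one_j$ for a unit vector.

\subsection{Divisor Methods and Seat Prices}

A \emph{signpost sequence} $\delta$ has $\delta(0)=0$ and $\delta(\ell)\in[\ell-1,\ell]$ for $\ell\ge1$. It may not have both $\delta(\ell)=\ell-1$ for some $\ell\ge2$ and $\delta(\ell')=\ell'$ for some $\ell'\ge1$. Hence $\delta(1)<\delta(2)<\cdots$. The \emph{Webster} sequence is $\omega(\ell)=\ell-1/2$ for $\ell\ge 1$.

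Put $\calR_\delta(0)=\{0\}$, and for $y>0$ let $\calR_\delta(y)$ be the set of integers $z\ge0$ with $\delta(z)\le y\le\delta(z+1)$. For a vector $u\ge0$, the set $\calA_\delta(u,h)$ of \emph{divisor apportionments} consists of the vectors $z$ with sum $h$ for which some \emph{divisor} $\lambda>0$ gives $z_j\in\calR_\delta(u_j/\lambda)$ for all $j$.

The usual price of the $\ell$-th seat of a group with $y$ votes is $\log(\delta(\ell)/y)$. To allow zeros, we take prices in $\RR^3$ with the lexicographic order:
\[
\pi_\delta(\ell,y)=\Big([y=0],\ -[\delta(\ell)=0],\ \log\delta(\ell)-\log y\Big).
\]
Here the brackets are indicators and $\log 0$ is read as $0$. The price is increasing in $\ell\ge1$ and decreasing in $y$. The cost of a non-negative integer vector or matrix $z$ is
\[
f_\delta(z,u)=\sum_j\sum_{\ell=1}^{z_j}\pi_\delta(\ell,u_j).
\]
The next lemma adapts standard facts to these prices. We prove it in the Appendix.

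\begin{lemma}\label{lem:divisor}
Let $u\ge0$, and let $Z$ be the set of non-negative integer vectors with sum $h$.
\begin{enumerate}[label=(\alph*)]
\item If $\calA_\delta(u,h)$ is nonempty, it is the set of minimizers of $f_\delta(\cdot,u)$ over $Z$, and a divisor for one of its elements is a divisor for all of them.
\item If $u\in Z$, then $\calA_\delta(u,h)=\{u\}$.
\item For $\alpha>0$, the costs $f_\delta(\cdot,u)$ and $f_\delta(\cdot,\alpha u)$ induce the same weak order on $Z$.
\end{enumerate}
\end{lemma}

By (a), if $z\in Z$ and $\delta(z_j)<u_j/\lambda<\delta(z_j+1)$ for all $j$, then $\calA_\delta(u,h)=\{z\}$.

\subsection{The Apportionment Problem with Type Quotas}

An \emph{instance} is an election together with a laminar family $\calL$ of nonempty sets of types, each with an integer lower and upper quota. Laminar means that any two members are nested or disjoint. A set of $h$ candidates is \emph{admissible} if, for every $A\in\calL$, the number of its members with type in $A$ lies between the quotas of $A$. \emph{Parity} is the case where $\calL$ consists of the singletons, with quotas $\lfloor h/m\rfloor$ and $\lceil h/m\rceil$. We assume throughout that an admissible set exists. This assumption does not involve the votes.

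Fix a signpost sequence $\gamma$ for the parties. An admissible set $W$ is \emph{feasible} if the vector $(|W\cap\calC_i|)_{i\in[n]}$ lies in $\calA_\gamma(Q,h)$. A \emph{mechanism} assigns one admissible set to each instance, so all our mechanisms are deterministic. The following are the requirements of~\cite{MV}, stated for such mechanisms.

\begin{definition}
A mechanism is \emph{$\gamma$-satisfactory} if it has the following properties.
\begin{enumerate}[label=(\Roman*)]
\item {\bf Validity.} The outcome is feasible whenever a feasible set exists.
\item {\bf Exactness.} If $v$ is the indicator of a feasible set, that set is the outcome.
\item {\bf Scaling.} Multiplying all votes by $\alpha>0$ does not change the outcome.
\item {\bf Monotonicity.} If $c$ is elected, then $c$ is still elected after $v(c)$ increases and all other votes stay the same.
\end{enumerate}
\end{definition}

\section{The Lexicographic Biproportional Mechanism}\label{sec:mechanism}

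The \emph{seat matrix} of a set $W$ has entries $x_{it}=|W\cap\calC_i^t|$, and it is admissible if $W$ is. Let $J(x)$ and $\phi(x)$ be its vectors of row and column sums. We compare seat matrices by the lexicographic order of the real vectors
\[
\Psi(x)=\Big(f_\gamma(J(x),Q),\ J(x),\ f_\delta(\phi(x),T),\ \phi(x),\ f_\delta(x,P),\ x\Big).
\]
Thus parties come first, then types, then cells. The blocks $J(x)$, $\phi(x)$ and $x$ only break ties, and they make $\Psi$ injective.

\begin{algorithm}[H]
\caption{Lexicographic Biproportional Mechanism $\calM_\delta$}
\begin{algorithmic}[1]
\Require An instance and signpost sequences $\gamma$ and $\delta$.
\Ensure An admissible set of candidates.
\State Find the admissible seat matrix $x$ that minimizes $\Psi$.
\State Elect the $x_{it}$ best ranked candidates of each cell $\calC_i^t$.
\end{algorithmic}
\end{algorithm}

In the setting of~\cite{MV}, with positive cell totals, the first cost selects a divisor apportionment. The second gives the odd seat, if there is one, to the type with more votes. The third is the objective of their flow problem. So $\calM_\delta$ extends their mechanism, with ties broken in a fixed way.

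\begin{theorem}\label{thm:general}
For all signpost sequences $\gamma$ and $\delta$, the mechanism $\calM_\delta$ is $\gamma$-satisfactory over all instances with laminar quotas that have an admissible set.
\end{theorem}

We first show that a cell cannot lose seats by gaining votes.

\begin{lemma}\label{lem:flow}
Let $x$ and $x'$ be the seat matrices of $\calM_\delta$ before and after a candidate in $\calC_p^g$ gains votes. Then $x'_{pg}\ge x_{pg}$.
\end{lemma}

\begin{proof}
Add $[m]$ and the singletons to $\calL$, with trivial quotas if they are new, and identify a type with its singleton. Build a network on a source $s$, the parties and the members of $\calL$. It has an arc from $s$ to each party, and an arc of capacity $|\calC_i^t|$ from party $i$ to type $t$. Each $A\ne[m]$ in $\calL$ has an arc to the smallest member that strictly contains it, with the quotas of $A$ as bounds. Admissible seat matrices correspond to integer flows of value $h$ from $s$ to $[m]$, and we identify the two.

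The objective $\Psi$ is a sum of vector-valued arc costs. On each arc, the cost of the $\ell$-th unit is non-decreasing in $\ell$. Let $\Psi'$ be the objective after the gain. It differs from $\Psi$ only on three arcs: $(s,p)$, $(p,g)$ and the arc leaving $g$. On these arcs every unit has become cheaper.

Suppose that $x'_{pg}<x_{pg}$. Orient each arc in the support of the circulation $x'-x$ according to its sign. Some simple directed cycle then contains the step from $g$ to $p$. Let $z$ be its signed incidence vector. On every arc, $x+z$ and $x'-z$ lie between $x$ and $x'$, so both are admissible. Since unit costs are non-decreasing,
\[
\Psi(x+z)+\Psi(x'-z)\le\Psi(x)+\Psi(x').
\]
We have $\Psi(x+z)>\Psi(x)$, and the lexicographic order is compatible with addition. Hence $\Psi(x'-z)<\Psi(x')$.

The cycle enters $p$ only once, from $g$, so it does not use $(s,p)$ forwards. It leaves $g$ only once, towards $p$, so it does not use the arc leaving $g$ forwards. Thus $x'-z\ge x'$ on all three arcs whose cost changed, and
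\[
(\Psi'-\Psi)(x'-z)\le(\Psi'-\Psi)(x').
\]
Adding the last two inequalities gives $\Psi'(x'-z)<\Psi'(x')$, contrary to the choice of $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\bf Validity.} If a feasible set exists, its row sums minimize $f_\gamma(\cdot,Q)$ over all non-negative integer vectors with sum $h$, by Lemma~\ref{lem:divisor}(a). The row sums of the outcome are then also a minimizer, so they lie in $\calA_\gamma(Q,h)$.

\medskip\noindent{\bf Exactness.} If $v$ is the indicator of a feasible set, then $P$ is an admissible seat matrix, and $Q$, $T$ and $P$ are integral with sum $h$. Lemma~\ref{lem:divisor}(a) and (b), applied to the three costs in turn, give $J(x)=Q$, $\phi(x)=T$ and $x=P$. The $P_{it}$ best candidates of a cell are those with a vote.

\medskip\noindent{\bf Scaling.} By Lemma~\ref{lem:divisor}(c), scaling changes no comparison between seat matrices. It does not change the ranking of the candidates either.

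\medskip\noindent{\bf Monotonicity.} When $c$ gains votes, its cell loses no seats by Lemma~\ref{lem:flow}, and the rank of $c$ in the cell does not get worse.
\end{proof}

\section{The Fair Share and Two-Level Mechanisms}\label{sec:fair}

Given a positive matrix $P$ and positive marginals $J$ and $\phi$ with the same sum, there is a unique matrix of the form $F_{it}=P_{it}\lambda_i\mu_t$, with $\lambda,\mu>0$, that has these row and column sums. It is the \emph{fair share} of $(P,J,\phi)$. It is also the unique minimizer of $\sum_{i,t}y_{it}(\log(y_{it}/P_{it})-1)$ over the non-negative matrices with these marginals; see~\cite{BD1,Idel}. In particular, $F$ is continuous in $P$ and does not change when the rows of $P$ are rescaled. A row or column with marginal zero is set aside and gets fair share zero.

We call an instance \emph{regular} if its quotas are those of parity, all $P_{it}$ are positive, and $|\calC_i^t|\ge\lceil h/m\rceil$ for every cell. For $m=2$ the last requirement is the supply condition of~\cite{MV}. In a regular instance, every non-negative integer matrix with total $h$ whose column sums respect parity is admissible. So every divisor apportionment is realized by a feasible set.

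If a mechanism $\calM$ produces the seat matrix $x$ on a regular instance, its \emph{error} is $\max_{i,t}|x_{it}-F_{it}|$, where $F$ is the fair share of $(P,J(x),\phi(x))$. Let $\err_{n,m}(\calM)$ be the supremum of the error over all regular instances with $n$ parties and $m$ types.

\begin{definition}
A mechanism is \emph{two-level} if the following holds for regular instances in which $m$ divides $h$. Multiply the votes of all candidates of each party $i$ by a factor $\alpha_i>0$. If the divisor apportionment of the parties is unique and the same before and after, then the outcome is the same.
\end{definition}

For example, a mechanism is two-level if it computes the fair share for the divisor apportionment, rounds it by any fixed rule, and elects the best candidates of each cell. We can now state our main result.

\begin{theorem}\label{thm:optimal}
Let $n\ge2$ and let $\gamma$ be any signpost sequence.
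\begin{enumerate}[label=(\alph*)]
\item The Webster mechanism $\calM_\omega$ is $\gamma$-satisfactory and two-level. On every regular instance with two types its error is at most $(n-1)/2$, with strict inequality when $n\ge3$.
\item For every $m\ge2$, every valid and monotone two-level mechanism $\calM$ has $\err_{n,m}(\calM)\ge(n-1)/2$.
\end{enumerate}
In particular, the minimum of $\err_{n,2}$ over the $\gamma$-satisfactory two-level mechanisms is $(n-1)/2$, and $\calM_\omega$ attains it.
\end{theorem}

The proof of (b) only uses regular instances with positive integer votes.

\subsection{Positive Result for the Webster Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
The mechanism is $\gamma$-satisfactory by Theorem~\ref{thm:general}. Suppose that $m$ divides $h$ and that $J$ is the unique divisor apportionment before and after a rescaling of the parties. Both outcomes have row sums $J$ and column sums $h/m$. On such matrices, the rescaling changes $f_\omega(x,P)$ by a constant. It also preserves the ranking in each cell. So $\calM_\omega$ is two-level.

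Now take any regular instance with two types. Put $e_i=x_{i1}-F_{i1}=F_{i2}-x_{i2}$, so that $\sum_ie_i=0$. Suppose that $e_i>1/2$ and $e_j\le-1/2$. Then $x_{i1},x_{j2}\ge1$, so the entries of $F$ in rows $i$ and $j$ are positive. Move one seat from type $1$ to type $2$ in party $i$, and one seat the other way in party $j$. The new matrix is admissible and has the same marginals. Since $P_{i1}P_{j2}/(P_{i2}P_{j1})=F_{i1}F_{j2}/(F_{i2}F_{j1})$, the last coordinate of $f_\omega(x,P)$ changes by the logarithm of
\[
\frac{x_{i2}+1/2}{F_{i2}}\cdot\frac{F_{i1}}{x_{i1}-1/2}\cdot\frac{x_{j1}+1/2}{F_{j1}}\cdot\frac{F_{j2}}{x_{j2}-1/2},
\]
and its other coordinates stay zero. The first two factors are less than one and the others are at most one. This contradicts the choice of $x$.

The same holds with the types exchanged. Therefore either $|e_i|\le1/2$ for all $i$, or, possibly after exchanging the types, $e_i>-1/2$ for all $i$. In the second case $e_i=-\sum_{j\ne i}e_j<(n-1)/2$ for all $i$.
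\end{proof}

\subsection{Nested Outcomes of Two-Level Mechanisms}

The lower bound needs two lemmas. The first turns monotonicity in votes into monotonicity in seats.

Fix a monotone two-level mechanism, a house size $h$ divisible by $m$, and $h/m$ candidates in every cell. A \emph{seat vector} is a vector of $n$ positive integers with sum $h$. Let $v$ be a positive rational vote vector and $J$ a seat vector. Rescale each party $i$ to a rational total in $(\gamma(J_i),\gamma(J_i+1))$, and clear denominators. The result is a regular instance whose unique divisor apportionment is $J$. Its outcome $W(v,J)$ does not depend on the rescaling, because the mechanism is two-level. Write $J\preceq_pJ'$ if $J'_i\le J_i$ for every $i\ne p$.

\begin{lemma}\label{lem:nested}
Every nonempty open set of positive vote vectors contains a rational $v$ such that $W(v,J)\cap\calC_p\subseteq W(v,J')$ for every party $p$ and all seat vectors $J\preceq_pJ'$.
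\end{lemma}

\begin{proof}
We first show that for all positive rational $v$ and $\varepsilon$, all $c\in\calC_p$ and all $J\preceq_pJ'$,
\begin{equation}\label{eq:step}
c\in W(v,J)\quad\Longrightarrow\quad c\in W(v+\varepsilon\one_c,J').
\end{equation}
Split the increase into many small steps, and move at most one seat to $p$ in each. It suffices to treat one step. So we may assume that the total of party $p$ grows by a factor $\rho>1$ with $\rho\gamma(\ell)<\gamma(\ell+1)$ for all $\ell\in[h]$, and that $J'=J$ or $J'=J+\one_p-\one_q$.

We find rational party totals $Q$ whose unique apportionment is $J$, and becomes $J'$ when $Q_p$ is multiplied by $\rho$. If $J'=J$, take $Q_i\in(\gamma(J_i),\gamma(J_i+1)/\rho)$ for all $i$. Otherwise $J_q\ge2$, so $\gamma(J_q)>0$. With $\lambda=\sqrt\rho$, take
\[
Q_p\in\big(\gamma(J_p+1)/\lambda,\ \gamma(J_p+1)\big),\qquad Q_q\in\big(\gamma(J_q),\ \lambda\gamma(J_q)\big),
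\]
and $Q_i\in(\lambda\gamma(J_i),\gamma(J_i+1))$ for the other parties. The divisor $1$ gives $J$ before the increase, and the divisor $\lambda$ gives $J'$ after it, both with strict inequalities. Rescale $v$ to the totals $Q$, apply the same factors to $v+\varepsilon\one_c$, and clear the denominators of both by a common factor. The second instance arises from the first by giving $c$ more votes. Monotonicity yields~\eqref{eq:step}.

Now let $S$ be the number of seat vectors and take an integer $K>|\calC|S$. Place a rational grid $v^0+\varepsilon\{0,\dots,K\}^{\calC}$ in the open set. Call a point $v$ of $v^0+\varepsilon\{0,\dots,K-1\}^{\calC}$ \emph{bad} for $(c,J)$ if $c\notin W(v,J)$ and $c\in W(v+\varepsilon\one_c,J)$. By~\eqref{eq:step} with $J'=J$, every line in direction $c$ has at most one point that is bad for $(c,J)$. So the fraction of points that are bad for some pair is at most $|\calC|S/K<1$. Take a point $v$ that is bad for no pair. If $c\in W(v,J)\cap\calC_p$ and $J\preceq_pJ'$, then $c\in W(v+\varepsilon\one_c,J')$ by~\eqref{eq:step}, and hence $c\in W(v,J')$.
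\end{proof}

\subsection{Rounding at Different Speeds}

The second lemma does not involve elections. Fix integers $k\ge1$, $b\ge5$ and $N\ge1$. Put $M=(k-1)N+1$ and
\[
\Omega=\{1+jb^{-M}:0\le j<b^M\}\subseteq[1,2).
\]
Let $\Lambda$ be the set of integer vectors $a=(a_1,\dots,a_k)$ with
\[
a_1=(k-1)N,\qquad (k-p)N\le a_p<(k-p+1)N\quad\text{for }2\le p\le k.
\]
Thus $M>a_1>\dots>a_k\ge0$. We think of $\tau\in\Omega$ as time, and of $b^{a_p}$ as the speed at which the $p$-th quantity to be rounded grows.

\begin{lemma}\label{lem:speeds}
Let $X_1,\dots,X_k:\Lambda\times\Omega\to\ZZ$. Suppose that each $X_p$ is non-decreasing in $\tau$, and non-increasing in $a_q$ for every $q>p$. Put $e_p(a,\tau)=X_p(a,\tau)-b^{a_p}\tau$, and suppose that $|e_p|\le k$ for all $p$. Then
\[
\max_{a,\tau}\Big|\sum_{p=1}^ke_p(a,\tau)\Big|\ \ge\ \frac{k\theta}{2},\qquad\text{where }\ \theta=1-\frac4b-2k^2\sqrt{\frac{5b}{N}}.
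\]
\end{lemma}

\begin{proof}
For $0\le d\le M$, split $\Omega$ into $b^d$ runs of consecutive points, all of the same size. These are the \emph{blocks} of depth $d$. A block of depth $d<M$ is the union of $b$ \emph{children} of depth $d+1$. For a function $u$ on $\Omega$, define two functions that are constant on each block $B$ of depth $d$:
\[
E_du=\avg_Bu,\qquad \Delta_du=\max_{B'\text{ child of }B}\big|\avg_{B'}u-\avg_Bu\big|\quad(d<M).
\]

\begin{claim}\label{claim:energy}
Let $u_d:\Omega\to[-C,C]$ be given for $N$ consecutive depths $d<M$, and be pointwise non-increasing in $d$. Then $\frac1N\sum_d\avg_\Omega\Delta_du_d\le C\sqrt{5b/N}$.
\end{claim}

\noindent The proof of the claim is postponed to the end.

\medskip\noindent{\bf One error.} Fix $a$, $p$ and a block $B$ of depth $a_p$. Let $B_0,\dots,B_{b-1}$ be its children in order, and let $\tau_j$ be the first point of $B_j$. Since $b^{a_p}\tau_j\equiv j/b\pmod1$, the values of $e_p$ at $\tau_1,\dots,\tau_{b-1}$ are distinct multiples of $1/b$. So $e_p(a,\tau_j)-e_p(a,\tau_l)\ge1-2/b$ for some $j,l\ge1$. As $X_p$ is non-decreasing in $\tau$, we have $e_p\ge e_p(a,\tau_j)-1/b$ on $B^+=B_j$, and $e_p\le e_p(a,\tau_l)+1/b$ on $B^-=B_{l-1}$. Therefore
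\begin{equation}\label{eq:one}
\min_{B^+}e_p-\max_{B^-}e_p\ge1-4/b.
\end{equation}

\noindent{\bf Adding the errors.} Put $g_p=e_1+\dots+e_p$. We define functions $G_p^+$ and $G_p^-$ on $\Lambda\times\Omega$, starting from $G_0^\pm=0$. For fixed $a$, their values on a block $B$ of depth $a_p$ are
\[
G_p^+=\max_{B'}\Big(\min_{B'}e_p+\avg_{B'}G_{p-1}^+\Big),\qquad
G_p^-=\min_{B'}\Big(\max_{B'}e_p+\avg_{B'}G_{p-1}^-\Big),
\]
where the outer maximum and minimum range over the children $B'$ of $B$. Three properties follow by induction on $p$.
\begin{enumerate}[label=(\roman*)]
\item We have $|G_p^\pm|\le pk\le k^2$.
\item Both functions are non-increasing in $a_q$ for $q>p$. Indeed, $e_p$ and $G_{p-1}^\pm$ are, and the blocks used do not depend on $a_q$.
\item On a block $B$ of depth $a_p$, we have $G_p^+\le\max_Bg_p$ and $G_p^-\ge\min_Bg_p$. This is clear for $p=1$. For $p\ge2$, a child $B'$ is a union of blocks of depth $a_{p-1}$, so $\avg_{B'}G_{p-1}^+\le\max_{B'}g_{p-1}$. Adding $\min_{B'}e_p$ gives at most $\max_{B'}g_p$. The bound on $G_p^-$ is symmetric.
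\end{enumerate}
Use the child $B^+$ in the definition of $G_p^+$, and $B^-$ in that of $G_p^-$. By~\eqref{eq:one},
\[
G_p^+-G_p^-\ \ge\ 1-\frac4b+E_{a_p}\big(G_{p-1}^+-G_{p-1}^-\big)-\Delta_{a_p}G_{p-1}^+-\Delta_{a_p}G_{p-1}^-.
\]
We average this inequality over $\Lambda\times\Omega$. For $p=1$ the last two terms vanish. For $p\ge2$, fix all coordinates of $a$ except $a_p$, and let $u_d$ be the function $G_{p-1}^+$ or $G_{p-1}^-$ at $a_p=d$. By (i) and (ii), Claim~\ref{claim:energy} applies with $C=k^2$. Hence
\[
\avg(G_p^+-G_p^-)\ge\avg(G_{p-1}^+-G_{p-1}^-)+\theta.
\]
So $\avg(G_k^+-G_k^-)\ge k\theta$. By (iii), $G_k^+-G_k^-\le2\max|g_k|$ everywhere, which gives the lemma.

\medskip\noindent{\bf Proof of Claim~\ref{claim:energy}.} Write $\|u\|^2=\avg_\Omega u^2$. A maximum of $b$ squares is at most $b$ times their average, and the $E_d$ are nested orthogonal projections. Thus
\[
\|\Delta_du\|^2\le b\,\|E_{d+1}u-E_du\|^2=b\big(\|E_{d+1}u\|^2-\|E_du\|^2\big).
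\]
Let $d^*$ be the last of the $N$ depths. Regrouping the terms and using $u_d\ge u_{d+1}$,
\begin{align*}
\sum_d\big(\|E_{d+1}u_d\|^2-\|E_du_d\|^2\big)
&\le\|E_{d^*+1}u_{d^*}\|^2+\sum_{d<d^*}\big(\|E_{d+1}u_d\|^2-\|E_{d+1}u_{d+1}\|^2\big)\\
&\le C^2+2C\sum_{d<d^*}\avg_\Omega(u_d-u_{d+1})\ \le\ 5C^2.
\end{align*}
So $\frac1N\sum_d\|\Delta_du_d\|^2\le5bC^2/N$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Negative Result for Two-Level Mechanisms}

We now build elections in which the seats of type $1$ in the first $n-1$ parties are functions of the kind considered in Lemma~\ref{lem:speeds}.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
Put $k=n-1$ and suppose that $D=\err_{n,m}(\calM)<k/2$. Choose $\eta>0$, then $b$, and then $N$, so that
\begin{equation}\label{eq:choice}
D+\eta<k\theta/2.
\end{equation}
This fixes $\Lambda$ and $\Omega$. Put $w=b^{(k-1)N}$, so that $w=b^{a_1}\ge b^{a_p}$ for all $a$ and $p$, and put $K=k^2|\Lambda||\Omega|+1$. An \emph{offset} is a vector $o=(o_2,\dots,o_k)$ with entries in $\{0,\dots,K\}$. When $k=1$, the only offset is the empty vector.

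\medskip\noindent{\bf The seat vectors.} Let $R$ be a large multiple of $(2b^M)!$, so that $R/\tau$ is an integer for every $\tau\in\Omega$. Put $R_p=R^{2(k-p)+3}$ for $p\in[k]$, and put $H=wR_1$ and $h=mH$. For $a\in\Lambda$, $\tau\in\Omega$ and an offset $o$, define $J=J(a,\tau,o)$ by
\[
J_p=b^{a_p}R_p+o_p\frac{R_p}{R}\quad(2\le p\le k),\qquad
J_n=H+\frac R\tau,\qquad
J_1=(m-1)H-\frac R\tau-\sum_{p=2}^kJ_p.
\]
For large $R$ all of these are seat vectors, and
\begin{equation}\label{eq:scales}
\frac{R_p}{R}\ge R+w\sum_{q=p+1}^kR_q\qquad\text{for }2\le p\le k.
\end{equation}

\noindent{\bf The fair shares.} Consider the matrix with $P_{it}=1/(m-1)$ for $t\ge2$ and $P_{i1}=r_i$, where
\[
r_1=\frac1{(m-1)R_1},\qquad r_p=\frac1{R_p}\quad(2\le p\le k),\qquad r_n=\frac HR.
\]
Its fair share for the row sums $J$ and the column sums $H$ has $F_{i1}=J_ir_i\nu/(1+r_i\nu)$, with the rest of each row split equally. The multiplier $\nu>0$ is determined by $\sum_iF_{i1}=H$, which can be written as
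\[
\frac{H+R/\tau}{R+H\nu}=\frac1\tau+\frac1R\sum_{p=1}^k\frac{J_pr_p\nu}{1+r_p\nu}.
\]
Let $R\to\infty$. For $p\in[k]$ we have $r_p\to0$ and $J_pr_p\to b^{a_p}$. For fixed $\nu$, the left side therefore tends to $1/\nu$ and the right side to $1/\tau$. The left side decreases in $\nu$ and the right side increases, so the solution $\nu$ tends to $\tau$. Hence $F_{p1}\to b^{a_p}\tau$. The set of triples $(a,\tau,o)$ is finite and independent of $R$. We can thus fix $R$ so large that, for all of them,
\begin{equation}\label{eq:close}
|F_{p1}-b^{a_p}\tau|<\eta/k\qquad\text{for }p\in[k].
\end{equation}

Put $H$ candidates in every cell. By continuity of the fair share, \eqref{eq:close} holds on a nonempty open set of positive vote vectors. Take $v$ in this set as in Lemma~\ref{lem:nested}, and let $Y_p(a,\tau,o)$ be the number of members of $\calC_p^1$ in $W(v,J(a,\tau,o))$.

By validity, this outcome has row sums $J(a,\tau,o)$ and column sums $H$. Rescaling the parties does not change the fair share. Also, the sum of the signed errors in the cells $(1,1),\dots,(k,1)$ is minus the signed error in the cell $(n,1)$. Thus~\eqref{eq:close} gives
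\begin{equation}\label{eq:errors}
|Y_p-b^{a_p}\tau|\le D+\eta\quad\text{for }p\in[k],\qquad
\Big|\sum_{p=1}^k(Y_p-b^{a_p}\tau)\Big|\le D+\eta.
\end{equation}

\noindent{\bf Monotonicity.} Fix $p\in[k]$. Consider $(a,\tau)$ and $(a',\tau')$ with $\tau'\ge\tau$, $a'_q=a_q$ for $q\le p$, and $a'_q\le a_q$ for $q>p$. If $p=1$, then $J(a,\tau,o)\preceq_1J(a',\tau',o)$, so Lemma~\ref{lem:nested} gives
\begin{equation}\label{eq:first}
Y_1(a,\tau,o)\le Y_1(a',\tau',o).
\end{equation}
If $p\ge2$ and $o_p<K$, then $J(a,\tau,o)\preceq_pJ(a',\tau',o+\one_p)$. Indeed, no party other than $1$ and $p$ gains seats. The change in $J_1$ is at most $R+w\sum_{q=p+1}^kR_q-R_p/R$, which is not positive by~\eqref{eq:scales}. Hence
\begin{equation}\label{eq:offset}
Y_p(a,\tau,o)\le Y_p(a',\tau',o+\one_p).
\end{equation}

It remains to choose an offset at which the shift by $\one_p$ has no effect. Taking $(a',\tau')=(a,\tau)$ in~\eqref{eq:offset} shows that $Y_p$ is non-decreasing in $o_p$. By~\eqref{eq:choice} and~\eqref{eq:errors}, for fixed $(a,\tau)$ its values are integers in an interval of length less than $k$. So it increases fewer than $k$ times along each line in direction $p$. Consider the offsets in $\{0,\dots,K-1\}^{k-1}$ such that $Y_p(a,\tau,o+\one_p)\ne Y_p(a,\tau,o)$ for some $p\ge2$, $a$ and $\tau$. They form a fraction of at most $k^2|\Lambda||\Omega|/K<1$. Fix any other offset $o$ in this cube, and put $X_p(a,\tau)=Y_p(a,\tau,o)$.

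By~\eqref{eq:first} and~\eqref{eq:offset}, each $X_p$ is non-decreasing in $\tau$ and non-increasing in $a_q$ for $q>p$. By~\eqref{eq:errors}, Lemma~\ref{lem:speeds} applies and yields $D+\eta\ge k\theta/2$. This contradicts~\eqref{eq:choice}.
\end{proof}

\section{Consequences for the Choice of a Mechanism}\label{sec:consequences}

Mathieu and Verdugo measure the distance to the fair share in the $\ell_1$ norm. For two types, the Webster mechanism is optimal in all the entrywise $\ell_q$ norms at once.

\begin{corollary}
Let $n\ge2$ and $1\le q<\infty$. Among the valid and monotone two-level mechanisms, the least possible supremum of $\|x-F\|_q$ over the regular instances with $n$ parties and two types is
\[
\tfrac12\big(2(n-1)^q+2(n-1)\big)^{1/q},
\]
and $\calM_\omega$ attains it. For $q=1$ this value is $2(n-1)$.
\end{corollary}

\begin{proof}
With $e_i=x_{i1}-F_{i1}$, we have $\|x-F\|_q^q=2\sum_i|e_i|^q$ and $\sum_ie_i=0$. For $\calM_\omega$, the proof of Theorem~\ref{thm:optimal}(a) lets us assume that $e_i\ge-1/2$ for all $i$. At most $n-1$ entries are negative, and they contribute at most $(n-1)2^{-q}$ to $\sum_i|e_i|^q$. The positive entries have sum at most $(n-1)/2$, so they contribute at most $(n-1)^q2^{-q}$.

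Conversely, if $|e_i|=d$, convexity gives $\sum_{j\ne i}|e_j|^q\ge(n-1)(d/(n-1))^q$. By Theorem~\ref{thm:optimal}(b), every mechanism in the class has instances with $d\ge(n-1)/2-\varepsilon$, for each $\varepsilon>0$. Letting $\varepsilon\to0$ gives the matching bound.
\end{proof}

A mechanism \emph{stays within the fair share} if $\lfloor F_{it}\rfloor\le x_{it}\le\lceil F_{it}\rceil$ for all cells, that is, if its error is less than one. The two parts of Theorem~\ref{thm:optimal} give the exact number of parties for which this is possible.

\begin{corollary}\label{cor:three}
There is a $\gamma$-satisfactory two-level mechanism that stays within the fair share on all regular instances with two types and $n\ge 2$ parties if and only if $n\le3$.
\end{corollary}

The case of two parties is in~\cite[Corollary~2]{MV}. The negative half of that corollary is stated for three or more parties. Corollary~\ref{cor:three} is attained by $\calM_\omega$, so for the Webster rounding that half does not hold with exactly three parties. The examples given there for this rounding have more.

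Our lower bound has limits. It uses very large houses, and we do not determine the best error for a given $h$. For three or more types we do not know whether it is tight. Finally, it does not cover mechanisms whose second stage compares raw vote counts across parties, such as the greedy mechanism of~\cite{MV}. We leave open whether a satisfactory mechanism that is not two-level can have a smaller worst-case error.

{\small
\begin{thebibliography}{99}
\bibitem{BD1} M.~Balinski and G.~Demange. An axiomatic approach to proportionality between matrices. \emph{Math. Oper. Res.}, 14:700--719, 1989.
\bibitem{BD2} M.~Balinski and G.~Demange. Algorithms for proportional matrices in reals and integers. \emph{Math. Program.}, 45:193--210, 1989.
\bibitem{BY} M.~Balinski and H.~P. Young. \emph{Fair Representation}. Brookings Institution Press, 2nd edition, 2001.
\bibitem{BFILS} R.~Bredereck, P.~Faliszewski, A.~Igarashi, M.~Lackner, and P.~Skowron. Multiwinner elections with diversity constraints. arXiv:1711.06527, 2017.
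\bibitem{CCDV} J.~Cembrano, J.~Correa, G.~D\'iaz, and V.~Verdugo. Proportionality in multiple dimensions to design electoral systems. arXiv:2410.03304, 2024.
\bibitem{CCSTV} J.~Cembrano, J.~Correa, U.~Schmidt-Kraepelin, A.~Tsigonias-Dimitriadis, and V.~Verdugo. New combinatorial insights for monotone apportionment. arXiv:2410.23869, 2024.
\bibitem{CCV} J.~Cembrano, J.~Correa, and V.~Verdugo. Multidimensional political apportionment. \emph{Proc. Natl. Acad. Sci. USA}, 119, 2022.
\bibitem{CMV} J.~Cembrano, A.~Moraga, and V.~Verdugo. Near-feasible fair allocations in two-sided markets. arXiv:2506.01178, 2025.
\bibitem{CE} L.~Cox and L.~Ernst. Controlled rounding. \emph{INFOR}, 20:423--432, 1982.
\bibitem{Dem} G.~Demange. On allocating seats to parties and districts: apportionments. \emph{Int. Game Theory Rev.}, 15:1340014, 2013.
\bibitem{GP} N.~Gaffke and F.~Pukelsheim. Vector and matrix apportionment problems and separable convex integer optimization. \emph{Math. Methods Oper. Res.}, 67:133--159, 2008.
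\bibitem{GaP} D.~Gale and T.~Politof. Substitutes and complements in network flow problems. \emph{Discrete Appl. Math.}, 3:175--186, 1981.
\bibitem{GPP} P.~G\"olz, D.~Peters, and A.~D. Procaccia. In this apportionment lottery, the house always wins. arXiv:2202.11061, 2022.
\bibitem{GV} F.~Granot and A.~F. Veinott. Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.}, 10:471--497, 1985.
\bibitem{Idel} M.~Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.
\bibitem{MV} C.~Mathieu and V.~Verdugo. Apportionment with parity constraints. \emph{Math. Program.}, 203:135--168, 2024. arXiv:2108.04137.
\bibitem{Puk} F.~Pukelsheim. \emph{Proportional Representation}. Springer, 2nd edition, 2017.
\bibitem{RZ} G.~Rote and M.~Zachariasen. Matrix scaling by network flow. In \emph{Proc. SODA}, 2007.
\bibitem{Sch} W.~M. Schmidt. Irregularities of distribution, VII. \emph{Acta Arith.}, 21:45--50, 1972.
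\bibitem{Tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1:8--28, 2006.
\bibitem{Var} L.~R. Varshney. Quota and population monotonicity across house sizes are incompatible for apportionment to four states. arXiv:2608.02759, 2026.
\end{thebibliography}
}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:divisor}]
(a) Let $z^0\in\calA_\delta(u,h)$ have divisor $\lambda$, and put $\sigma=(0,0,-\log\lambda)$. If $u_j=0$, every price $\pi_\delta(\ell,u_j)$ exceeds $\sigma$. If $u_j>0$, then $\pi_\delta(\ell,u_j)$ compares with $\sigma$ as $\delta(\ell)$ compares with $u_j/\lambda$. In both cases $\calR_\delta(u_j/\lambda)$ is the set of integers $y\ge0$ that minimize $\sum_{\ell=1}^y(\pi_\delta(\ell,u_j)-\sigma)$. For $z\in Z$, these sums at $y=z_j$ add up to $f_\delta(z,u)-h\sigma$, and $z^0$ minimizes each of them. So $z\in Z$ is a minimizer of the cost exactly when $z_j\in\calR_\delta(u_j/\lambda)$ for all $j$. Since $z^0$ and its divisor were arbitrary, both assertions follow.

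(b) We have $u\in\calA_\delta(u,h)$ with divisor $1$. By (a), any other element $z$ also has divisor $1$. It has $z_j>u_j$ and $z_l<u_l$ for some $j$ and $l$. Then $u_j\ge1$ and $\delta(u_j+1)\le\delta(z_j)\le u_j$, while $u_l\le\delta(z_l+1)\le\delta(u_l)$. Thus $\delta(u_j+1)=u_j$ and $\delta(u_l)=u_l$, which a signpost sequence does not allow.

(c) Let $\zeta(z)$ be the first coordinate of $f_\delta(z,u)$. It counts the seats given to entries without votes. Scaling by $\alpha$ preserves the first two coordinates of the cost and subtracts $(h-\zeta(z))\log\alpha$ from the third. The third coordinate matters only between vectors with the same $\zeta$, and these are shifted equally.
\end{proof}

\end{document}
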